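# ESTIMATION OF OPTIMAL BLOCK REPLACEMENT POLICIES FROM FINITELY MANY FAILURE COUNTS

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A block replacement interval is to be learned from $n$ blocks, in each of which the cumulative number of failures may be read at $m$ chosen times. The interval is restricted to a known range $[T_1,T_2]\subset(0,\infty)$, and the lifetime distribution is arbitrary. The minimax relative excess cost of the estimated policy is shown to be of exact order $n^{-1/3}$ for $m=1$ and $n^{-1/2}(1+m^{-1/2}\log n)$ for $m\ge2$. The minimax excess cost accumulated while learning is of order $n$ times this. Hence order $(\log n)^2$ readings per block are necessary and sufficient to attain the rate available from complete failure records. For $m\ge 2$ the lower bound persists for smooth increasing failure rate lifetimes with unimodal cost. For fixed $m\ge2$, no schedule of readings chosen in advance attains the optimal estimation rate.

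## 0. NOTATION

The letters $K,K_1,K_2,\dots$ stand for positive constants that depend only on the costs $C_1,C_2$, the endpoints $T_1,T_2$ and, in Section 4, the smoothness index $r$. An unsubscripted $K$ may change from line to line. We write $a\asymp b$ when $K^{-1}b\le a\le Kb$. For a random variable $X$, the symbol $\|X\|$ always means $(EX^4)^{1/4}$. Kullback–Leibler divergence is written $\mathrm{KL}$.

## 1. INTRODUCTION

Under a block replacement policy (BRP) a part is renewed whenever it fails, at cost $C_1$. It is also renewed at the end of each block of length $t$, at cost $C_2<C_1$. Let lifetimes be independent with distribution $F$, let $N(t)$ count the failures in $(0,t]$, and let $H(t)=EN(t)$. The long-run cost per unit time is

$$B(t)=\frac{C_1H(t)+C_2}{t}.$$

The policy is attractive mainly because it can be run without recording the ages of parts (Barlow and Proschan (1965)). It is therefore natural to ask how much must be recorded in order to learn a good value of $t$.

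Sequential learning of age replacement policies was studied by Bather (1977) and by Frees and Ruppert (1985). For the BRP, Crowell and Sen proposed two stochastic approximation procedures. The first reads the failure count at three times in each block, and the second uses the individual failure times in a window. They proved convergence and asymptotic normality, assuming increasing failure rate, smoothness, and a cost with a single stationary point of positive curvature. Recently Ganesaraman and Kulkarni (2026) treated finitely many block lengths as the arms of a bandit. Here we drop the regularity assumptions, allow a continuum of lengths, and find the best possible rate for every number of readings.

Fix $0<T_1<T_2<\infty$ and put $B_*=\inf_{T_1\le t\le T_2}B(t)$. An *$m$-reading procedure* runs $n$ independent blocks, with $n$ known. Before block $i$ it selects a length $\ell_i\in[T_1,T_2]$. During that block it reads the count $N_i(\cdot)$ at no more than $m$ successive times in $(0,\ell_i]$, and it observes nothing else. Each choice may depend on all earlier readings and on independent randomization. Finally it reports $\hat T\in[T_1,T_2]$. The case $m=\infty$ means that all failure times are recorded. The minimax risk and the minimax regret are

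$$\mathcal E_n(m)=\inf\sup_F\frac{EB(\hat T)-B_*}{B_*},\qquad 
\mathcal R_n(m)=\inf\sup_F\frac{1}{B_*}E\sum_{i=1}^n\big[C_1N_i(\ell_i)+C_2-B_*\ell_i\big].$$

The infima are over $m$-reading procedures and the suprema over all $F$ with $F(0)=0$. The $i$-th summand has the same mean as $\ell_i[B(\ell_i)-B_*]$. Reporting a randomly chosen $\ell_i$ therefore shows that

$$\mathcal R_n(m)\ge nT_1\,\mathcal E_n(m).\tag{1.1}$$

Our main result is that, for large $n$ and uniformly in $m$,

$$\mathcal E_n(m)\asymp\frac{\mathcal R_n(m)}{n}\asymp
\begin{cases} n^{-1/3}, & m=1,\\[4pt] \dfrac1{\sqrt n}\Big(1+\dfrac{\log n}{\sqrt m}\Big), & 2\le m\le\infty.\end{cases}\tag{1.2}$$

The logarithm arises as follows. Two readings in one block are strongly correlated, so each of the roughly $\log n$ dyadic scales of the cost curve can be examined with about the same effort. A dip in the curve can, however, be spread evenly over all these scales. It is then $\log n$ times deeper than its trace at any one of them.

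The first line of (1.2) adapts the posted-price argument of Kleinberg and Leighton (2003); see also Paes Leme, Sivan, Teng and Worah (2021). The benefit of a second query is known in convex optimization (Agarwal, Dekel and Xiao (2010)) and in interval censoring (Birgé (1999)). Multiscale comparisons appear in Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz (2017). Closest to our problem, Dai, Lin and Slivkins (2026) compare two-price feedback with full feedback in dynamic pricing, and estimate a distribution function by interval queries on a dyadic tree. So the idea that two queries can remove a polynomial loss is not new.

What is new, to our knowledge, is the second line of (1.2). It shows that a logarithmic loss is unavoidable, identifies it exactly, and gives its dependence on $m$. It cannot be reached by collecting data on a fixed tree and then minimizing. We show that every predetermined design has risk at least of order $(\log n)^{3/2}/\sqrt{nm}$. The recursive search that avoids this extra loss borrows one observation from the median elimination method of Even-Dar, Mannor and Mansour (2006): if the best candidate is ranked low, then many candidates are nearly as good.

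Section 2 gives the search and bounds its risk. Section 3 modifies it so that learning is also cheap, and Section 4 proves the lower bounds.

## 2. THE BASIC ALGORITHM

Two sets of assumptions will be referred to. The upper bounds need only the first.

**A1:** $F$ is any distribution with $F(0)=0$. The constants $C_1>C_2>0$ and $0<T_1<T_2<\infty$ are known.

**A2$(r,D)$:** A1 holds, $F$ has increasing failure rate and a bounded density, and $H(T_2)\le1$. The first $r$ derivatives of $H$ exist on $[0,T_2]$ and are bounded by $D$. On $[T_1,T_2]$ the cost $B$ has a unique minimizer, is nonincreasing before it, and is nondecreasing after it.

We begin with some consequences of A1. Put $U=1+H(T_2)$. The function $1+H$ is subadditive, so $U\le\lceil T_2/T_1\rceil(1+H(T_1))$, and hence

$$B(t)\asymp U\qquad(T_1\le t\le T_2).\tag{2.1}$$

In particular $(B(t)-B_*)/B_*\le K$. The upper bounds are thus trivial for bounded $n$, and we take $n$ large.

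Let $S_1<S_2<\cdots$ be the failure times, and let $0\le x<y\le T_2$. For an integer $p\geq1$, the power $[N(y)-N(x)]^p$ is at most $p!$ times the number of tuples $j_1\le\dots\le j_p$ with all $S_{j_i}\in(x,y]$. Given the past up to $S_j\in(x,y]$, the expected number of $j'\ge j$ with $S_{j'}\le y$ is at most $U$. Therefore

$$E[N(y)-N(x)]^p\le p!\,U^{p-1}[H(y)-H(x)].\tag{2.2}$$

Each of our procedures opens with $\lceil\sqrt n\rceil$ blocks of length $T_2$, read at the end. Let $V$ be one plus the average count. By (2.2) and Chebyshev's inequality, $U/2\le V\le2U$ except with probability $8/\sqrt n$. By (2.1), these blocks and the exceptional event add at most $K/\sqrt n$ to the risk and $K\sqrt n$ to the regret. In the rest of Sections 2 and 3 we condition on a value $V\in[U/2,2U]$. The bounds on the numbers of blocks used will hold for every $V$.

Define

$$Y(t)=\frac{C_1N(t)+C_2}{K_1Vt},\qquad b(t)=EY(t),\qquad G(t)=\frac{H(t)}V+\frac{t}{T_2-T_1},$$

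and let $b_*$ be the infimum of $b$ on $[T_1,T_2]$. The function $b$ is bounded by $K$, and $(B(t)-B_*)/B_*\le K(b(t)-b_*)$. For $T_1\le x<y\le T_2$,

$$|Y(y)-Y(x)|\le \frac{K}{K_1V}\big[N(y)-N(x)+(1+N(T_2))(y-x)\big].$$

By (2.2) we can fix $K_1$ so large that

$$E\,|Y(y)-Y(x)-b(y)+b(x)|^p\le G(y)-G(x),\qquad p=2,4.\tag{2.3}$$

Since $H$ is nondecreasing, we also have the one-sided bound

$$b(x)\le b(y)+K_2\,\frac{y-x}{T_2-T_1}.\tag{2.4}$$

Now let $m\ge2$. Take $L$ to be the least power of 2 with $2^L\ge n$, and set

$$s=\min(\lfloor m/2\rfloor,L^2),\qquad \lambda=L/\sqrt s\asymp1+m^{-1/2}\log n .$$

One block can supply $s$ pairs of readings. Let $Q$ be a power of 2 with $L^2\le Q\le\sqrt n$, and form the grid $t_i=T_1+i(T_2-T_1)/Q$, $0\le i\le Q$. Let $\sigma$ be a grid point and $\Gamma$ the set of grid points in $[T_1,\sigma]$. The basic algorithm has three steps, all using blocks of length $\sigma$.

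**Step 1 (weights).** For each $t_i\in\Gamma$ with $i\ge1$, let $\hat\pi_i$ be the average of $[N(t_i)-N(t_{i-1})]/V$ over $120QL$ blocks. Treat $s$ cells at a time. Set $w(t_0)=0$ and

$$w(t_i)-w(t_{i-1})=2\hat\pi_i+2/Q .$$

If $w(\sigma)>9$, stop and return $\sigma$. We call $w$ *valid* if $w(\sigma)\le9$ and $w(y)-w(x)\ge G(y)-G(x)$ for all $x<y$ in $\Gamma$.

The *span* of a nonempty set $A\subset\Gamma$ is $w(\max A)-w(\min A)$. To *compare $x<y$ at variance $v$* is to estimate $b(y)-b(x)$ by averaging $Y(y)-Y(x)$ over $\lceil(w(y)-w(x))/v\rceil$ new blocks. This takes two readings per block.

The main ingredient is a routine $\mathrm{SEARCH}(A,j,M)$, where $j$ is a power of 2 and $A\subset\Gamma$ has at most $2^j$ points. If $A$ has one point, the routine returns it. If $j=1$ and $A$ has two points, it compares them at variance $2/M$ and returns the apparently better one. Otherwise let $W$ be the span of $A$ and $\theta=1/2700$. Cut $A$ into at most $2^{j/2}$ consecutive groups $A_0,A_1,\dots$, each of at most $2^{j/2}$ points. Their spans $W_g$ satisfy $\sum W_g\le W$. The routine then proceeds as follows.

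(i) In each group compute $y_g=\mathrm{SEARCH}(A_g,j/2,4M/9)$.

(ii) For $g\ge1$, let $g'$ be $g$ with its lowest nonzero binary digit changed to zero. Compare $y_{g'}$ with $y_g$ at variance $27j/M$. Summing the estimates along the chain $g,g',g'',\dots,0$ gives an estimate $\beta_g$ of $b(y_g)-b(y_0)$. Here $\beta_0=0$.

(iii) Rank the groups by increasing $\beta_g$. *Keep* the longest initial segment whose spans total at most $\theta W$. If some group is not kept, form a list of the kept groups and the first one not kept. Draw a group $z$ from this list with probability proportional to its span, and make $y_z$ a finalist.

(iv) In each kept group compute $y_g'=\mathrm{SEARCH}(A_g,j/2,100M)$. If any group was kept, make $y'=\mathrm{SEARCH}(\{y'_g\},j/2,4M/9)$ a finalist.

(v) If there are two distinct finalists, compare them at variance $54/M$ and return the apparently better one. Otherwise return the only finalist.

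**Step 2 (search).** Divide $[0,9]$ into $s$ equal intervals. Their nonempty preimages under $w$ partition $\Gamma$ into at most $s$ *regions*, each of span at most $9/s$. In each region $R$ run $\mathrm{SEARCH}(R,L,27L^2Q^2)$, and call the result the *winner* of $R$. These searches share their blocks, each search using two readings per block.

**Step 3 (evaluation).** Read $Q^2$ new blocks at all the winners. Let $\hat b$ be the average of $Y$ over these blocks.

**Theorem 2.1:** *Assume A1 and let $2\le m\le\infty$. Run Steps 1–3 with $\sigma=T_2$ and a suitable $Q\asymp\sqrt n/\lambda$, and report the winner with least $\hat b$. This uses at most $n$ blocks and shows that*

$$\mathcal E_n(m)\le Kn^{-1/2}(1+m^{-1/2}\log n).$$

Two standard inequalities enter the proof. For the first see Boucheron, Lugosi and Massart (2013, Section 2.8), and for the second Massart (1990).

**Theorem (Bernstein)** *Let $\bar\xi$ be the average of $k$ independent copies of $\xi\ge0$, where $E\xi^p\le\frac12p!\,vc^{p-2}$ for all integers $p\ge2$. Then $P\{|\bar\xi-E\xi|>u\}\le2\exp\{-ku^2/(2v+2cu)\}$.*

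**Theorem (Dvoretzky–Kiefer–Wolfowitz)** *The uniform distance between a distribution function and its empirical version based on $k$ observations exceeds $u$ with probability at most $2e^{-2ku^2}$.*

**Lemma 2.1:** *Step 1 uses at most $240\lambda^2Q^2$ blocks, and $w$ is valid with probability at least $1-2n^{-2}$.*

**Proof:** Since $Q\ge s$, the number of blocks is at most $\lceil Q/s\rceil120QL\le240LQ^2/s$.

Let $\pi_i=E\hat\pi_i$. By (2.2), Bernstein's inequality applies with $v=4\pi_i$ and $c=2$. For $u=(\pi_i+1/Q)/2$ we have $v+cu\le10u$, so

$$P\{|\hat\pi_i-\pi_i|>u\}\le2e^{-6QLu}\le2e^{-3L}\le2n^{-3}.$$

Outside the union of these events, $2\hat\pi_i+2/Q\ge\pi_i+1/Q=G(t_i)-G(t_{i-1})$. Moreover $w(\sigma)\le3\sum\pi_i+3\le9$.

**Lemma 2.2:** *Let $0<v\le Q^{-2}$. Comparing $x<y$ at variance $v$ takes at most $2(w(y)-w(x))/v$ blocks. If $w$ is valid, the error $e$ satisfies $Ee=0$, $Ee^2\le v$ and $Ee^4\le4v^2$.*

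**Proof:** Put $a=w(y)-w(x)\ge1/Q$ and $k=\lceil a/v\rceil$. Then $a/v\ge 1/(Qv)\ge1$, so $k\le2a/v$. By (2.3), $Ee^2\le a/k\le v$ and

$$Ee^4\le3(a/k)^2+a/k^3\le3v^2+v/k^2 .$$

Finally $k^{-2}\le Q^2v^2\le v$.

The next lemma is the heart of the argument. It uses no property of the process $Y$ other than (2.3).

**Lemma 2.3:** *Let $A$ have span $W$ and at most $2^j$ points, and let $M\ge27j^2Q^2$. Then $\mathrm{SEARCH}(A,j,M)$ uses at most $MW$ blocks. If $w$ is valid, its output $\hat x$ satisfies*

$$\big\|b(\hat x)-\min_Ab\big\|\le1400\,j/\sqrt M .$$

**Proof:** The case of one point is trivial. For $j=1$ the loss is at most the absolute error of one comparison, and Lemma 2.2 applies.

Let $j\ge2$ and assume the lemma for $j/2$. All the recursive calls satisfy its hypothesis because $4/9\ge1/4$. The variances in (ii) and (v) are at most $Q^{-2}$.

First count the blocks. Part (i) and the last search in (iv) each use at most $4MW/9$. The other searches in (iv) use at most $100M\theta W=MW/27$, and (v) uses at most $MW/27$. In (ii), indices $g$ with the same lowest nonzero digit give disjoint intervals $[y_{g'},y_g]$, and there are at most $j/2$ digit positions. So (ii) uses at most $2(j/2)WM/(27j)=MW/27$ blocks. The total is at most $MW$.

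Put $e_g=\beta_g-b(y_g)+b(y_0)$ and $v=27j/M$. Given the outcome of (i), $e_g$ is a sum of at most $j/2$ independent centered errors. Hence

$$Ee_g^4\le3(jv/2)^2+2jv^2\le2j^2v^2,\qquad\text{so}\qquad\|e_g\|\le7j/\sqrt M .$$

The spans of the groups listed in (iii) total more than $\theta W$. Put $e_z=0$ if no draw is made. Then

$$Ee_z^4\le\sum_g\frac{W_g}{\theta W}Ee_g^4,\qquad\text{so}\qquad\|e_z\|\le\theta^{-1/4}\cdot7j/\sqrt M\le56j/\sqrt M .$$

Let $g_*$ index a group that contains a minimizer of $b$ on $A$, and put $\Lambda_1=b(y_{g_*})-\min_Ab$. There are two cases.

If $g_*$ is not kept, then $\beta_z\le\beta_{g_*}$, and so

$$b(y_z)-\min_Ab\le\Lambda_1+|e_{g_*}|+|e_z| .$$

In this case set $\Lambda_2=\Lambda_3=0$.

If $g_*$ is kept, put $\Lambda_2=b(y'_{g_*})-\min_Ab$ and $\Lambda_3=b(y')-\min_gb(y'_g)$. Then

$$b(y')-\min_Ab\le\Lambda_2+\Lambda_3 .$$

Let $e$ be the error in (v), or zero if no comparison is made. In both cases

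$$b(\hat x)-\min_Ab\le\max(\Lambda_1,\Lambda_3)+\Lambda_2+|e_{g_*}|+|e_z|+|e| .$$

The point of the construction is that the two large terms $\Lambda_1$ and $\Lambda_3$ enter through their maximum and not their sum.

Write $\varepsilon=j/\sqrt M$. The induction hypothesis, applied conditionally on the past, gives

$$\|\Lambda_1\|,\ \|\Lambda_3\|\le\tfrac34\cdot1400\varepsilon,\qquad\|\Lambda_2\|\le\tfrac1{20}\cdot1400\varepsilon .$$

Lemma 2.2 gives $\|e\|\le\sqrt{108/M}\le6\varepsilon$. Since $\max(\Lambda_1,\Lambda_3)^4\le\Lambda_1^4+\Lambda_3^4$ and $2^{1/4}\cdot\frac34+\frac1{20}<0.95$, we conclude that

$$\big\|b(\hat x)-\min_Ab\big\|\le(0.95\cdot1400+7+56+6)\varepsilon\le1400\varepsilon .$$

**Lemma 2.4:** *Let $Z$ be the largest value of $|\hat b-b|$ at the winners. Then $\|Z\|\le K/Q$.*

**Proof:** Put $k=Q^2$. Let $F_j$ be the distribution function of $S_j$, and $\hat F_j$ its empirical version over the $k$ blocks of Step 3. Put

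$$a_j=F_j(\sigma),\qquad \nu_j=k\hat F_j(\sigma),\qquad Z_j=\sup_{t\le\sigma}|\hat F_j(t)-F_j(t)| .$$

Then $Z\le(K/V)\sum_jZ_j$.

Given $\nu_j$, the values of $S_j$ lying in $(0,\sigma]$ are independent with distribution function $F_j/a_j$. By the Dvoretzky–Kiefer–Wolfowitz inequality and the binomial moments of $\nu_j$,

$$E(kZ_j)^4\le K\big[E(\nu_j-ka_j)^4+E\nu_j^2\big]\le Kk^2a_j .$$

By (2.2) with $p=8$, $a_j=P\{N(\sigma)\ge j\}\le\min(1,8!\,U^8j^{-8})$. Thus $\sum_ja_j^{1/4}\le KU$, and Minkowski's inequality finishes the proof.

**Proof of Theorem 2.1:** Step 2 uses at most $27L^2Q^2\cdot9/s=243\lambda^2Q^2$ blocks. Thus Steps 1–3 use at most $484\lambda^2Q^2$. Choose the largest power of two $Q$ for which this is at most $n/2$. Then $Q\asymp\sqrt n/\lambda$, and $L^2\le Q\le\sqrt n$ for large $n$.

Condition on a valid $w$. The search in a given region uses only its own readings, which come from independent blocks. So Lemma 2.3 applies to each region separately, and no independence between regions is needed. For $x\in\Gamma$, let $\Lambda(x)$ be the value of $b$ at the winner of the region containing $x$, minus the minimum of $b$ over that region. For each fixed $x$,

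$$\|\Lambda(x)\|\le K/Q .\tag{2.5}$$

If $x_*$ minimizes $b$ on $\Gamma$, then $b(\hat T)\le b(x_*)+\Lambda(x_*)+2Z$. Also $b(x_*)\le b_*+K_2/Q$ by (2.4). Lemmas 2.1 and 2.4 now give $Eb(\hat T)-b_*\le K/Q$, which proves the theorem.

## 3. CONTROLLING THE COST OF LEARNING

The algorithm of Section 2 runs every block to $T_2$, which may be expensive. Shortening the blocks is risky, since a block of length $\sigma$ says nothing about longer ones. We therefore want a block length that is nearly optimal and yet is not to the left of the optimum. This section shows that such a length can be found at no loss in rate.

**Theorem 3.1:** *Assume A1.*

*(a) If $2\le m\le\infty$, then $\mathcal R_n(m)\le K\sqrt n\,(1+m^{-1/2}\log n)$.*

*(b) $\mathcal R_n(1)\le Kn^{2/3}$.*

Part (a) rests on the following lemma, in which $Q$, $\sigma$ and $\Gamma$ are as in Section 2.

**Lemma 3.1:** *Let $m\ge2$, $1\le u\le\sqrt n$ and $\rho=u/Q$. There is a procedure that uses at most $K\lambda^2Q^2$ blocks of length $\sigma$ and returns $\tau\in\Gamma$ with the following properties.*

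*(a) $\|b(\tau)-\min_\Gamma b\|\le K\rho$.*

*(b) $P\{\tau<x\}\le Ku^{-4}$ for each fixed $x\in\Gamma$ with $b(x)\le\min_\Gamma b+K_2/Q$.*

**Proof:** Run Steps 1–3. The weights are invalid with probability at most $2n^{-2}\le2\min(Q^{-4},u^{-4})$. This event is harmless in both (a) and (b), so we condition on a valid $w$.

Select the rightmost region $R$ whose winner $x_0$ has $\hat b(x_0)$ within $\rho$ of the least value of $\hat b$ at a winner. With $x_*$ a minimizer of $b$ on $\Gamma$,

$$b(x_0)\le\min_\Gamma b+\rho+\Lambda(x_*)+2Z .\tag{3.1}$$

Every $x$ in a region to the right of $R$ satisfies

$$b(x)>\min_\Gamma b+\rho-\Lambda(x)-2Z .\tag{3.2}$$

Next we bisect within $R$. We maintain a point $\tau$, a set $A$ whose least element is $\tau$, and an estimate $\beta$ of $b(\tau)-b(x_0)$. Initially $\tau=x_0$, $A=R\cap[x_0,\sigma]$ and $\beta=0$. While $A$ has more than one point, carry out stage $i=1,2,\dots$ as follows, with $M_i=27L^2Q^2(3/2)^i$.

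Split $A$ at the midpoint of its $w$-range into a left part $A'$ and a right part $A''$. Compute $y=\mathrm{SEARCH}(A'',L,M_i)$. Compare $\tau$ with $y$ at variance $1/M_i$, obtaining an estimate $\delta$ of $b(y)-b(\tau)$. If $\beta+\delta\le\rho$, accept $y$: replace $(\tau,A,\beta)$ by $(y,\,A''\cap[y,\sigma],\,\beta+\delta)$. Otherwise reject $y$ and replace $A$ by $A'$.

The span of $A$ at stage $i$ is at most $2^{1-i}\cdot9/s$, so the process ends. It uses at most

$$\sum_i3M_i\,2^{1-i}\cdot9/s\le K\lambda^2Q^2$$

blocks. Let $Z'$ be the sum, over all stages, of the loss of the search and the absolute error of the comparison. By Lemmas 2.2 and 2.3,

$$\|Z'\|\le\sum_iK(2/3)^{i/2}/Q\le K/Q .$$

Since $\beta\le\rho$ throughout, the final $\tau$ satisfies $b(\tau)\le b(x_0)+\rho+Z'$. Together with (3.1), (2.5) and Lemma 2.4, this proves (a).

A point $x\in R$ to the right of the final $\tau$ belonged to $A''$ at some stage ending in rejection. Hence $b(x)>b(x_0)+\rho-Z'$. Combine this with (3.2). For $x$ as in (b), the event $\tau<x$ implies

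$$K_2/Q+\Lambda(x)+2Z+Z'>\rho .$$

The left side has norm at most $K/Q$, and Markov's inequality gives (b).

**Proof of Theorem 3.1 (a):** Let $\Gamma_k$ be the full grid with $Q=2^k$, and let $h_k=(T_2-T_1)2^{-k}$ be its spacing. We use phases $k=k_0,\dots,\kappa$, where $2^{k_0}=L^2$. Phase $k$ will take at most $K_3\lambda^24^k$ blocks, with $K_3\ge1$. Take $\kappa$ as large as possible subject to these bounds totalling at most $n/2$. Then $2^\kappa\asymp\sqrt n/\lambda$ and $2^\kappa\le\sqrt n$. Put

$$u_k=2^{2(\kappa-k)/3},\qquad\rho_k=2^{-k}u_k,\qquad\tau_{k_0-1}=T_2 .$$

Phase $k$ first decides whether to admit one new grid point on the right. If $\tau_{k-1}=T_2$, set $\sigma_k=T_2$. Otherwise put $\tau^+=\tau_{k-1}+h_k$, and run $2^k$ blocks of length $\tau^+$. Let $\hat\pi$ be the average of $[N(\tau^+)-N(\tau_{k-1})]/V$ over these blocks, and let $\pi$ be its mean. Set $\sigma_k=\tau^+$ if $\hat\pi\le\rho_k$, and $\sigma_k=\tau_{k-1}$ otherwise.

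The phase then applies Lemma 3.1 with $Q=2^k$, $\sigma=\sigma_k$ and $u=u_k$ to obtain $\tau_k$. After phase $\kappa$, all remaining blocks have length $\tau_\kappa$.

For the analysis define

$$J_k=\{t\in\Gamma_\kappa:t<\tau_k+h_k\},\qquad\mu_k=\min_{J_k}b,\qquad\Delta_k=b(\tau_k)-\mu_k .$$

The sets $J_k$ decrease, starting from $J_{k_0-1}=\Gamma_\kappa$. The set $\Gamma=\Gamma_k\cap[T_1,\sigma_k]$ searched in phase $k$ lies in $J_{k-1}$ and contains $\tau_{k-1}$. Rounding down to $\Gamma_k$ maps $J_k$ into $\Gamma$. So (2.4) and Lemma 3.1 (a) give

$$\|\Delta_k\|\le K\rho_k .\tag{3.3}$$

This also holds for $k=k_0-1$, because $\rho_{k_0-1}\ge1$ for large $n$. Note that $\rho_{k-1}=2^{5/3}\rho_k$.

(i) *Little is lost by shortening the blocks.* Condition on the past before phase $k$. Let $t^\circ$ minimize $b$ on $J_{k-1}$, and let $x^\circ$ be $t^\circ$ rounded down to $\Gamma_k$. Then $b(x^\circ)\le\mu_{k-1}+K_22^{-k}$. If $\tau_k\ge x^\circ$, then $t^\circ\in J_k$ and $\mu_k=\mu_{k-1}$. We bound the probability that this fails.

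The inequality $\sigma_k<x^\circ$ is possible only if $x^\circ=\tau^+$. In that case $b(\tau^+)\le b(\tau_{k-1})+K_22^{-k}$. The identity

$$C_1V\pi=\tau^+[B(\tau^+)-B(\tau_{k-1})]+h_kB(\tau_{k-1})\tag{3.4}$$

then gives $\pi\le K2^{-k}$. By (2.2),

$$E\hat\pi^4\le K(\pi^4+\pi^24^{-k}+\pi8^{-k})\le K16^{-k},$$

and so $P\{\sigma_k<x^\circ\}\le Ku_k^{-4}$. When $\sigma_k\ge x^\circ$, Lemma 3.1 (b) applies to $x^\circ$, since $\mu_{k-1}\le\min_\Gamma b$. Altogether $P\{\mu_k>\mu_{k-1}\}\le Ku_k^{-4}$.

In every case $\mu_k-\mu_{k-1}\le b(\tau_k)-\min_\Gamma b+\Delta_{k-1}$, which has norm at most $K\rho_k$. Hölder's inequality yields

$$E(\mu_k-\mu_{k-1})\le K\rho_ku_k^{-3}=K2^{-\kappa}2^{-(\kappa-k)/3}.$$

Summing, and using (2.4) for $\mu_{k_0-1}$, we obtain for all $k$

$$E\mu_k-b_*\le K2^{-\kappa}.\tag{3.5}$$

(ii) *The blocks used are cheap.* By (3.4), $b(\sigma_k)-b(\tau_{k-1})$ is at most $K\pi$ when $\tau^+$ is admitted, and it is zero otherwise. If $\pi>2\rho_k$, then (2.2) and Chebyshev's inequality bound the probability of admission by $16/(2^k\pi)$. The expected increase is therefore at most $K\rho_k$. With (3.3) and (3.5) this gives

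$$Eb(\sigma_k)-b_*\le K\rho_k,\qquad Eb(\tau_\kappa)-b_*\le K2^{-\kappa}.$$

Each block of length $\tau^+$ contributes at most $K$ to the regret. The total regret is thus at most

$$K\sqrt n+K\sum_{k\le\kappa}\big(2^k+\lambda^24^k\rho_k\big)+Kn2^{-\kappa}.$$

Since $4^k\rho_k=2^\kappa2^{-(\kappa-k)/3}$ and $2^\kappa\asymp\sqrt n/\lambda$, this is at most $K\lambda\sqrt n$.

Part (b) follows from a known bandit bound, due to Wei and Srivastava (2021), which we quote for finite second moments.

**Theorem (Wei–Srivastava)** *Consider a stochastic bandit with $q$ arms, horizon $n\ge q$, and rewards whose second moments are at most a known constant $a^2$. There is a policy whose expected regret is at most a universal constant times $a\sqrt{qn}$.*

**Proof of Theorem 3.1 (b):** Take as arms the points of the grid with $Q=\lceil n^{1/3}\rceil$. Playing $t$ means running a block of length $t$, reading it at the end, and receiving $-Y(t)$. By (2.2), $EY(t)^2\le K$. The quoted theorem and (2.4) bound the regret by $K(\sqrt n+\sqrt{Qn}+n/Q)\le Kn^{2/3}$.

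## 4. LOWER BOUNDS

We now show that the rates above cannot be improved. Call a procedure *predetermined* if its block lengths and reading times do not depend on the observations.

**Theorem 4.1:** *Fix an integer $r\ge2$. There are constants $D$ and $n_0$, depending only on $r,C_1,C_2,T_1,T_2$, such that the following hold for $n\ge n_0$.*

*(a) Let $1\le m\le\infty$. Every $m$-reading procedure has risk at least $K^{-1}n^{-1/2}(1+m^{-1/2}\log n)$ at some $F$ satisfying A2$(r,D)$.*

*(b) Let $m<\infty$. Every predetermined $m$-reading procedure has risk at least $K^{-1}(\log n)^{3/2}/\sqrt{nm}$ at some $F$ satisfying A2$(r,D)$.*

*(c) Every 1-reading procedure has risk at least $K^{-1}n^{-1/3}$ at some $F$ satisfying A1. It has risk at least $K^{-1}n^{-r/(2r+1)}$ at some $F$ satisfying A2$(r,D)$.*

The proof perturbs a distribution whose cost curve has a flat bottom. Put $c=C_2/C_1$, and choose $\max(T_1,T_2/2)<a_0<a_1<T_2$. Let $d=(a_0+a_1)/2$ and $I=[a_1,T_2]$. Convolve $t\mapsto c\,(t/d-1)^+$ with a smooth symmetric probability density supported in $[a_0-d,a_1-d]$. Let $F_0$ be the minimum of the result and 1.

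On $[0,T_2]$ the function $F_0$ is smooth and convex, and $F_0(T_2)<c<1$. It vanishes up to $a_0$ and equals $c(t/d-1)$ on $I$. Since $2a_0>T_2$, a block contains at most one failure, so the renewal function equals $F_0$ on $[0,T_2]$. The quantity $tF_0'(t)-F_0(t)-c$ is nondecreasing there and vanishes on $I$. Hence the cost $B_0$ is nonincreasing on $[T_1,a_1]$ and equals $C_2/d$ on $I$.

For a smooth $\varphi\ge0$ supported in $I$, put

$$F(t)=F_0(t)-t\varphi(t).\tag{4.1}$$

If $\sup|\varphi'|$ is below a small constant, $F$ is a distribution function whose density $f$ is at least $c/(2d)$ on $I$. Its cost on $[T_1,T_2]$ is $B_0-C_1\varphi$. If $\sup|\varphi''|$ is also small, then $f'(1-F)+f^2\ge0$ on $I$. Elsewhere $f$ is nondecreasing on its support, so $F$ has increasing failure rate.

Let $D$ exceed by one a bound for the first $r$ derivatives of $F_0$ on $[0,T_2]$. Then A2$(r,D)$ holds whenever $\varphi$ is unimodal with a unique maximum and its first $r$ derivatives are small enough.

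Let $\psi\ge0$ be smooth, even, nonincreasing on $[0,\infty)$ and supported in $[-1,1]$, with a unique maximum $\psi(0)=1$. Let $\delta_0$ be one third of the length of $I$. For $x$ in the middle third of $I$, define

$$\varphi_x(t)=\eta\sum_{l=0}^{2q-1}\psi\big(2^l(t-x)/\delta_0\big),$$

where $\eta>0$ and the integer $q\ge3$ will be chosen later. Let $F_x$ be given by (4.1) with $\varphi=\varphi_x$. The derivatives of $\varphi_x$ up to order $r$ are at most $K\eta4^{qr}$. Also $\varphi_x(x)=2q\eta$, whereas $\varphi_x(t)\le q\eta$ when $|t-x|\ge2^{-q}\delta_0$. Therefore, under $F_x$,

$$\frac{B(t)-B_*}{B_*}\ge K^{-1}q\eta\qquad\text{whenever }|t-x|\ge2^{-q}\delta_0 .\tag{4.2}$$

Write $\operatorname{av}$ for the average over $x$ in the middle third of $I$. The next lemma shows that the information in a block does not grow with $q$, although the depth of the dip does.

**Lemma 4.1:** *Suppose that every $F_x$ has density at least $c/(2d)$ on $I$. Fix the length of a block and a rule for making at most $m<\infty$ readings in it. Let $p_0$ and $p_x$ be the laws of the readings under $F_0$ and $F_x$. Then*

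$$\operatorname{av}\big[\mathrm{KL}(p_0,p_x)+\mathrm{KL}(p_x,p_0)\big]\le Km\eta^2,$$

*where $K$ does not depend on $q$.*

**Proof:** Let $t<t'$ be points of $I$. The $l$-th term of $\varphi_x(t')-\varphi_x(t)$ is nonzero for a proportion at most $4\cdot2^{-l}$ of the points $x$. Its size is at most $K\eta\min(1,2^l(t'-t))$. By Minkowski's inequality,

$$\big(\operatorname{av}[\varphi_x(t')-\varphi_x(t)]^2\big)^{1/2}\le K\eta\sum_{l\ge0}2^{-l/2}\min(1,2^l(t'-t))\le K\eta\sqrt{t'-t}.$$

In the same way $\operatorname{av}\varphi_x(t)^2\le K\eta^2$. Hence

$$\operatorname{av}[t'\varphi_x(t')-t\varphi_x(t)]^2\le K\eta^2(t'-t).\tag{4.3}$$

After a nonzero reading, all later readings in the block equal 1. So only the reading times used while the count stays at zero matter. They cut $(0,\infty)$ into at most $m+1$ cells, and the readings are a function of the cell containing the first lifetime.

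Suppose a cell meets $I$ in an interval with endpoints $t<t'$. Its probability is at least $c(t'-t)/(2d)$ under both distributions. The two probabilities differ by $|t'\varphi_x(t')-t\varphi_x(t)|$. All other cells have the same probability under both. Now bound each divergence by the corresponding chi-square divergence. By (4.3), every cell contributes at most $K\eta^2$ on average.

**Proof of Theorem 4.1:** Let $P_0$ and $P_x$ be the laws of the whole experiment, including the randomization. Let $A_x$ be the event $|\hat T-x|<2^{-q}\delta_0$. Since $P_0$ does not depend on $x$,

$$\operatorname{av}P_0(A_x)\le2^{1-q}\le1/4 .\tag{4.4}$$

By (4.2), the bound $\operatorname{av}P_x(A_x)\le1/2$ implies a risk of at least $K^{-1}q\eta$ at some $F_x$. Below, $\gamma>0$ is a sufficiently small constant.

(a) For $m<\infty$, take $q=\lfloor(\log_2n)/(8r)\rfloor$ and $\eta=\gamma/\sqrt{nm}$. Then $\eta4^{qr}\le\gamma n^{-1/4}$, so A2$(r,D)$ holds for large $n$. The chain rule writes $\mathrm{KL}(P_0,P_x)$ as the $P_0$-expectation of a sum of $n$ single-block divergences. The average over $x$ may be taken inside this expectation, and Lemma 4.1 gives

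$$\operatorname{av}\mathrm{KL}(P_0,P_x)\le Knm\eta^2=K\gamma^2 .$$

By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. With (4.4), this gives a risk of at least $K^{-1}(\log n)/\sqrt{nm}$.

For arbitrary $m\le\infty$, take instead $q=3$ and $\eta=\gamma/\sqrt n$. The complete record of a block is a function of its first lifetime, and

$$\mathrm{KL}(F_0,F_x)\le\int_I(f_0-f_x)^2/f_x\le K\eta^2 .$$

The same argument gives a risk of at least $K^{-1}n^{-1/2}$. The larger of the two bounds is at least half their sum.

(b) Take $q=\lfloor(\log_2n)/(8r)\rfloor$ and $\eta=\gamma\sqrt{q/(nm)}$. Again A2$(r,D)$ holds for large $n$. The design now has the same law for every $x$. So Lemma 4.1 may be used in the opposite direction, and

$$\operatorname{av}\mathrm{KL}(P_x,P_0)\le K\gamma^2q .$$

For any laws $P,P'$ and any event $A$ one has $P(A)\log(1/P'(A))\le\mathrm{KL}(P,P')+\log2$. Apply this to the two joint laws of $x$ and the data, and use (4.4). For large $n$,

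$$\operatorname{av}P_x(A_x)\le\frac{K\gamma^2q+\log2}{(q-1)\log2}\le\frac12 .$$

The risk is therefore at least $K^{-1}q^{3/2}/\sqrt{nm}$.

(c) Use a single bump $\varphi_x(t)=\eta\psi((t-x)/\delta)$ with $\delta\le\delta_0/8$, and let $A_x$ be the event $|\hat T-x|<\delta$. Then $\operatorname{av}P_0(A_x)\le1/4$. Outside $A_x$ the relative excess cost is at least $K^{-1}\eta$.

One reading at time $t$ is a Bernoulli variable. If $t\notin I$, it has the same law under $F_0$ and $F_x$. If $t\in I$, both its means lie in $[F_0(a_1),F_0(T_2)]\subset(0,1)$, so the divergence is at most $K\varphi_x(t)^2$. Consequently

$$\operatorname{av}\mathrm{KL}(P_0,P_x)\le Kn\eta^2\delta .$$

The choice $\delta=n^{-1/3}$, $\eta=\gamma\delta$ makes $\varphi_x'$ small, so A1 holds. The choice $\delta=n^{-1/(2r+1)}$, $\eta=\gamma\delta^r$ makes the first $r$ derivatives small, so A2$(r,D)$ holds. In both cases $n\eta^2\delta=\gamma^2$, and we conclude as in (a).

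**Corollary 4.1:** *Relation (1.2) holds for all large $n$, uniformly in $m$. For $m\ge2$ it remains true, with constants depending also on $r$, when the suprema are restricted to A2$(r,D)$, with $D$ as in Theorem 4.1. In either class, a sequence $m_n$ gives risk $O(n^{-1/2})$, or regret $O(\sqrt n)$, if and only if $\liminf m_n/(\log n)^2>0$.*

**Proof:** Combine Theorems 2.1, 3.1 and 4.1 with (1.1). The argument for (1.1) applies equally to any subclass of distributions.

These are worst-case statements. They do not conflict with the faster rates of Crowell and Sen at a fixed $F$ whose cost has positive curvature, because the curvature in our examples tends to zero with $n$. For $m=1$ under A2$(r,D)$ we have proved only the lower bound in Theorem 4.1 (c), and not a matching upper bound. No attempt has been made to optimize the constants.

## REFERENCES

Agarwal, A., Dekel, O. and Xiao, L. (2010). Optimal algorithms for online convex optimization with multi-point bandit feedback. *Proc. 23rd Conference on Learning Theory*, 28–40.

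Barlow, R. E. and Proschan, F. (1965). *Mathematical Theory of Reliability*. Wiley, New York.

Bather, J. A. (1977). On the sequential construction of an optimal age replacement policy. *Bull. Int. Statist. Inst.* 47, 253–266.

Birgé, L. (1999). Interval censoring: a nonasymptotic point of view. *Math. Methods Statist.* 8, 285–298.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press, Oxford.

Cesa-Bianchi, N., Gaillard, P., Gentile, C. and Gerchinovitz, S. (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. *Proc. 30th Conference on Learning Theory*, 465–481.

Crowell, J. I. and Sen, P. K. Estimation of optimal block replacement policies. Report, University of North Carolina, Chapel Hill.

Dai, Y., Lin, T. and Slivkins, A. (2026). The power of two choices in dynamic pricing: as good as full feedback, instance-wise. arXiv:2611.10345.

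Even-Dar, E., Mannor, S. and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.* 7, 1079–1105.

Frees, E. W. and Ruppert, D. (1985). Sequential nonparametric age replacement policies. *Ann. Statist.* 13, 650–662.

Ganesaraman, A. and Kulkarni, V. (2026). Data driven block replacement scheduling. arXiv:2607.15229.

Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve: bounds on regret for online posted-price auctions. *Proc. 44th IEEE Symposium on Foundations of Computer Science*, 594–605.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Paes Leme, R., Sivan, B., Teng, Y. and Worah, P. (2021). Pricing query complexity of revenue maximization. arXiv:2111.03158.

Wei, L. and Srivastava, V. (2021). Minimax policy for heavy-tailed bandits. *IEEE Control Systems Letters* 5, 1423–1428.
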